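# Sharp Accuracy of Distributed RISE-based Multi-Agent Target Tracking under Measurement Noise and Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-hop Robust Integral of the Sign of the Error (RISE) target tracking controller is analyzed under measurement noise of magnitude $\varepsilon$ and unknown heterogeneous constant delays of at most $\tau$. For $N$ heterogeneous second-order nonlinear agents on a connected, pinned, undirected graph, sufficiently large gains and small $\varepsilon,\tau$ yield semi-global ultimate position and velocity errors of order $\varepsilon^{\gamma_N}+\tau$, where $\gamma_N=2^N/(2^{N+1}-1)$. Both exponents are optimal on every such graph, since they are attained by the velocity errors of undisturbed double integrators. On acyclic directed graphs rooted at the target, the corresponding optimal bound at depth $D$ is $(\varepsilon^{2/3}+\tau)^{(2/3)^{D-1}}$. In particular, a directed string of $O(\log\log(1/\tau))$ agents with one small delay has a periodic solution whose amplitude does not vanish with $\tau$.

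## I. Introduction

Agents that track a target cooperatively act on measurements that are noisy and late. An exact convergence result therefore needs a companion result that quantifies how much accuracy survives small imperfections, and how this depends on the network.

RISE controllers reject smooth disturbances with a continuous input [2] and do so exponentially [3]. A networked version with 2-hop information was given in [4]. Nino, Patil, Edwards, and Dixon [1] reduced the requirement to 1-hop information by placing the graph interaction matrix in the Lyapunov function. Their simulation includes noise and heterogeneous constant delays, but their analysis includes neither. The output feedback result in [5] allows an error inside the signum function, although that error is produced by an observer and converges to zero.

For homogeneous sliding-mode controllers, accuracy follows from scaling. A second-order sliding variable is kept at order $\varepsilon+\tau^2$ [6], and a homogeneous Lyapunov framework is available for networks [7]. This argument does not apply to RISE. Its dominant part near zero error is a set of coupled *undamped* relay oscillators, and stability comes from higher-order terms, as in Anosov's analysis of a single relay [8]. Accuracy is determined by how fast mistimed switchings can supply energy to these oscillators.

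That rate is determined in this paper. Noise can drive one agent in a small, fast oscillation, which passes its energy to a larger and slower oscillation of a second agent, and so on through the network. An induction on the number of relays shows that no other mechanism is more effective. The constructions use Tsypkin's method of prescribing a periodic relay signal and verifying it afterwards [9], together with Kron reduction [10]. Resonant transfer of energy at switching instants is familiar from forced relay systems [9] and from bouncing-ball and Fermi–Ulam models [11], [12]. To the author's knowledge, the network exponents obtained here are new.

The contributions are: (1) a semi-global ultimate bound for the controller of [1] with sufficiently large gains, under small noise and small constant delays, on rooted graphs whose strongly connected components are undirected; (2) matching lower bounds on every connected undirected graph, where the noise exponent $\frac23,\frac47,\frac8{15},\dots$ depends only on the number of agents; and (3) matching lower bounds on every rooted acyclic graph. In the last case each link multiplies the *exponent* by $2/3$, whereas linear string instability multiplies the amplitude by a constant [13].

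## II. Preliminaries

### A. Notation

The Euclidean norm and the 1-norm are denoted by $\|\cdot\|$ and $\|\cdot\|_1$, and $\underline\lambda_H$ is the least eigenvalue of a symmetric matrix $H$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the graph, the plant, the gains, and the bound on the initial condition. They never depend on $\varepsilon$, $\tau$, or the time scale $T$ used below. For integers $m\ge0$, define

$$\gamma_m\triangleq\frac{2^m}{2^{m+1}-1},\qquad\text{so that}\qquad\gamma_0=1,\quad\gamma_m=\frac{2\gamma_{m-1}}{1+2\gamma_{m-1}}>\frac12.\tag{1}$$

### B. Nonsmooth Analysis

The set-valued signum $K[\operatorname{sgn}]$ acts elementwise and equals $[-1,1]$ at zero. If $s$ is absolutely continuous, then $\frac{d}{dt}\|s\|_1=\operatorname{sgn}(s)^\top\dot s$ almost everywhere. All differential relations are understood almost everywhere, and solutions are taken to be maximal.

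The Poincaré–Miranda theorem [14] states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to the $i$th axis.

### C. Algebraic Graph Theory

The agents are indexed by $\mathcal V=\{1,\dots,N\}$ and the target by $0$. Agent $i$ measures $j\ne i$ when the weight $a_{ij}\ge0$ is positive, and $b_i\triangleq a_{i0}\in\{0,1\}$. Let $B\triangleq\operatorname{diag}(b_i)$. The interaction matrix $H\in\mathbb R^{N\times N}$ has entries $H_{ij}=-a_{ij}$ for $j\neq i$ and $H_{ii}=\sum_{j=0}^Na_{ij}$, where $a_{ii}=0$.

A *component* is a strongly connected component of the agent graph. Its *parents* are the other components that contain an agent it measures.

**Assumption 1.** Every agent is reachable from the target, and $a_{ij}=a_{ji}$ whenever $i$ and $j$ belong to the same component.

The block $H_{\mathcal C}$ of a component $\mathcal C$ is then a connected undirected Laplacian plus a nonzero nonnegative diagonal matrix, so it is positive definite. Since $H$ is block triangular, its eigenvalues are positive. The graphs in [1] have one component. In an acyclic graph all components are single agents, and the *depth* $D_i$ is the length of the longest path from the target to $i$.

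**Lemma 1.** *Let Assumption 1 hold with one component. The agents can be numbered so that*
$$H=(I-\Gamma)\operatorname{diag}(\alpha_k)(I-\Gamma)^\top,$$
*where $\alpha_k>0$, $\Gamma$ is nonnegative and strictly lower triangular, and $\Gamma_{k+1,k}>0$ and $\sum_j\Gamma_{jk}<1$ for $k<N$.*

*Proof.* Number the agents so that $b_1=1$ and every set $\{1,\dots,k\}$ is connected. Apply Gaussian elimination in this order. In terms of the current weights, eliminating $k$ gives $\alpha_k=b_k+\sum_{j>k}a_{jk}$ and $\Gamma_{jk}=a_{jk}/\alpha_k$. The remaining weights become $a_{ij}+a_{ik}a_{jk}/\alpha_k$ and $b_j+a_{jk}b_k/\alpha_k$.

By induction, when $k$ is eliminated it has $b_k>0$ and is joined to every remaining vertex that was originally adjacent to $\{1,\dots,k\}$. Indeed, its elimination pins all those vertices and joins them to each other, and $k+1$ is one of them. Both inequalities follow. ∎

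## III. Problem Formulation

### A. System Dynamics

Agent $i$ has position $q_i\in\mathbb R^n$ and dynamics

$$\ddot q_i=f_i(q_i,\dot q_i,t)+g_i(q_i,\dot q_i,t)\,u_i(t-\tau_i)+d_i(t),\tag{2}$$

where $f_i$ and $d_i$ are unknown, and $g_i$ is known and has a right inverse $g_i^+$. The target position is $q_0$. Define the tracking error $e_i\triangleq q_0-q_i$ and

$$F_i(e_i,\dot e_i,t)\triangleq\ddot q_0-f_i(q_0-e_i,\dot q_0-\dot e_i,t)-d_i.$$

**Assumption 2.** The data are defined for all $t\in\mathbb R$, and $q_0,\dot q_0,\ddot q_0$ are bounded. On bounded sets of states, uniformly in $t$, each $F_i$ is of class $\mathtt C^2$ and is bounded together with its first and second derivatives, and $g_i,g_i^+$ are bounded and Lipschitz in all arguments.

This is the type of regularity imposed in [1]. Let $h_B(t)\triangleq(\partial_tF_i(0,0,t))_{i\in\mathcal V}$, and let $\chi_1,\chi_2$ satisfy $\|h_B\|\le\chi_1$ and $\|\dot h_B\|\le\chi_2$.

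### B. Control Objective

If $a_{ij}>0$, including the case $j=0$, agent $i$ receives

$$\hat q_{ij}(t)=(q_j-q_i)(t-\tau_{ij})+n^q_{ij}(t),\qquad\hat v_{ij}(t)=(\dot q_j-\dot q_i)(t-\tau_{ij})+n^v_{ij}(t).\tag{3}$$

The delays $\tau_i,\tau_{ij}\in[0,\tau]$ are unknown constants. The noises are measurable and have norm at most $\varepsilon$. The objective is to determine the worst-case order, as $\varepsilon,\tau\to0$, of the ultimate error

$$\mathcal E_i\triangleq\operatorname*{ess\,limsup}_{t\to\infty}\big(\|e_i\|+\|\dot e_i\|+\|\ddot e_i\|^2\big).$$

## IV. Control Design

Let $\hat\eta_i\triangleq\sum_{j=0}^Na_{ij}\hat q_{ij}$ and $\hat\zeta_i\triangleq\sum_{j=0}^Na_{ij}\hat v_{ij}$. The controller of [1], evaluated on the measurements (3), is

$$u_i=g_i^+\Big(k_3\hat\zeta_i+\big((k_1+k_2)k_3+1\big)\hat\eta_i+(k_1+k_2)b_i\hat v_{i0}+(1+k_1k_2)b_i\hat q_{i0}+\hat\nu_i\Big),\tag{4}$$

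$$\dot{\hat\nu}_i=\big(k_1+(1+k_1k_2)k_3\big)\hat\eta_i+k_4\sigma_i,\qquad\sigma_i\in K[\operatorname{sgn}](\hat\zeta_i+k_1\hat\eta_i),\tag{5}$$

with positive gains $k_1,\dots,k_4$.

Let $\mathcal U$ be either $\mathcal V$ or one component. Stack $e,\hat\nu,\sigma,F,h_B$ over $\mathcal U$, and set $\mathcal H\triangleq H_{\mathcal U}\otimes I_n$, $\mathcal B\triangleq B_{\mathcal U}\otimes I_n$, and

$$\begin{aligned}K_2&\triangleq k_3\mathcal H+(k_1+k_2)\mathcal B,\\K_1&\triangleq\big((k_1+k_2)k_3+1\big)\mathcal H+(1+k_1k_2)\mathcal B,\\K_0&\triangleq\big(k_1+(1+k_1k_2)k_3\big)\mathcal H.\end{aligned}$$

Since the noise need not be differentiable, the auxiliary errors are built from the nominal acceleration $w\triangleq F-K_2\dot e-K_1e-\hat\nu$:

$$r_1\triangleq\dot e+k_1e,\qquad r_2\triangleq w+(k_1+k_2)\dot e+(1+k_1k_2)e,\qquad z\triangleq(e,r_1,r_2).$$

Suppose that $t\ge2\tau$ and that all $e_j,\dot e_j,\hat\nu_j$ are bounded by a constant on $[t-4\tau,t]$. Let $\delta$ bound $\varepsilon$, $\tau$, and, on this interval, the position and velocity errors of the agents outside $\mathcal U$ that are measured from $\mathcal U$.

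By (2)–(5), the states are Lipschitz on $[t-2\tau,t]$. Every delayed state therefore differs from its present value by $O(\tau)$, and the product of $g_i$ with the delayed $g_i^+$ is $I_n+O(\tau)$. Hence $\ddot e=w+O(\delta)$ and $\dot{\hat\nu}=K_0e+k_4\sigma+O(\delta)$. Differentiating $z$ yields the closed-loop error system

$$\begin{aligned}\dot e&=r_1-k_1e,\\\dot r_1&=r_2-k_2r_1-e+O(\delta),\\\dot r_2&=-k_3\mathcal Hr_2-k_4\sigma+h_B+\tilde h(z,t)+O(\delta),\end{aligned}\tag{6}$$

where

$$\tilde h\triangleq\partial_tF-h_B+\partial_eF\,\dot e+\partial_{\dot e}F\,w-\mathcal Hr_1+(I-\mathcal B)\big((k_1+k_2)w+(1+k_1k_2)\dot e\big).$$

By Assumption 2, $\tilde h$ is Lipschitz in $(z,t)$ for bounded $z$. It also satisfies $\|\tilde h\|\le\rho\|z\|$, where $\rho$ depends on a bound for $(e,\dot e)$ but not on $k_3$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $\mathcal U=\mathcal V$, and fix $k_1,k_2>\frac12$, $k_4>0$, and $R>0$. There is $R'$ such that, for every sufficiently large $k_3$ and then all sufficiently small $\varepsilon,\tau$, each solution with $\|z\|\le R$ on $[-2\tau,0]$ satisfies $\|z(t)\|\le R'$ for all $t\ge0$.*

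*Proof.* Choose $Q\succ0$ with $Q\mathcal H+\mathcal H^\top Q=2I$, and let $V_0\triangleq\frac12(\|e\|^2+\|r_1\|^2+r_2^\top Qr_2)$. Fix a sublevel set of $V_0$ whose interior contains the ball of radius $R+1$, and let $R'$ bound $\|z\|$ on this set.

While $z$ remains in the set, $\dot z$ is bounded. Thus $\|z\|\le R+1$ on $[0,2\tau]$ for small $\tau$. Afterwards (6) gives

$$\dot V_0\le-\tfrac12\|z\|^2-(k_3-\tfrac12)\|r_2\|^2+C_0\|r_2\|+O(\varepsilon+\tau),$$

where $C_0$ is independent of $k_3$. The two middle terms sum to at most $C_0^2/(4k_3-2)$. For large $k_3$ and small $\varepsilon,\tau$, it follows that $\dot V_0<0$ whenever $\|z\|\ge1$. Hence $z$ cannot leave the set. ∎

## V. Stability Analysis

Noise adds to the derivative of the Lyapunov function the power supplied by incorrect signum values. This term has no useful pointwise bound, so its integral is estimated instead.

Let $G\in\mathbb R^{m\times m}$ be symmetric positive definite. Consider Lipschitz functions $s,p,\beta$ and a measurable function $\sigma$, all with values in $\mathbb R^m$, such that

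$$\begin{gathered}\|\dot s-p\|\le\delta,\qquad\|\dot p+G(\sigma-\beta)\|\le\delta,\qquad\|p\|,\|\beta\|,\|\dot\beta\|\le M,\\|\sigma_i|\le1,\qquad\sigma_i=\operatorname{sgn}(s_i)\ \text{ whenever }|s_i|>\mu,\end{gathered}\tag{7}$$

where $0<\mu\le1$ and $\delta^2\le\mu$. For an interval $\mathcal I$, define

$$W(\mathcal I)\triangleq\int_{\mathcal I}(\operatorname{sgn}(s)-\sigma)^\top\dot s\,dt.$$

Also define

$$\ell\triangleq\max_i\sqrt{|s_i|+p_i^2},\qquad\Psi_m(T)\triangleq\mu^{\gamma_m}T^{2-2\gamma_m}+\delta T+T^3.$$

Since $\dot p$ is bounded, integrating twice gives

$$\ell(t)\le C\big(\ell(t')+|t-t'|+\delta\big).\tag{8}$$

**Proposition 1.** *There is $C$, depending only on $G$ and $M$, such that the following hold whenever $\sqrt\mu\le T\le1$ and $|\mathcal I|\le T$.*

*(a) $|W(\mathcal I)|\le C\Psi_m(T)$.*

*(b) If $\ell\ge T$ on $\mathcal I$, then $|W(\mathcal I)|\le C\Psi_{m-1}(T)$.*

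*Proof.* It is first shown that

$$|\mathcal I|\le\sqrt\mu\quad\Longrightarrow\quad|W(\mathcal I)|\le C\mu.\tag{9}$$

The $i$th term of the integrand is bounded by $2|\dot s_i|$ and vanishes when $|s_i|>\mu$. If $|p_i|>\sqrt\mu$ throughout $\mathcal I$, then $s_i$ is monotone and the term contributes at most $4\mu$. Otherwise $|\dot s_i|\le C\sqrt\mu$ throughout $\mathcal I$. This proves (9).

The proof proceeds by induction on $m$. Statement (a) is trivial for $m=0$, so assume it for $m-1$.

*Statement (b).* If $T\le8\sqrt\mu$, then (9) suffices because $\mu\le\Psi_{m-1}(T)$. Otherwise $\delta\le T/8$. Divide $\mathcal I$ into a bounded number of pieces of length at most $T/4$, on each of which $p$ varies by at most $T/8$. At the start of a piece, choose $i$ with $|s_i|+p_i^2\ge T^2$.

- If $|p_i|\ge T/2$ there, then $\dot s_i$ has constant sign and $|\dot s_i|\ge T/4$ on the piece. Thus $|s_i|\le\mu$ only on an interval of length at most $8\mu/T\le\sqrt\mu$, to which (9) applies.
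- Otherwise $|s_i|\ge3T^2/4$ at the start and $|\dot s_i|\le T$ on the piece. Thus $|s_i|\ge T^2/2>\mu$ throughout.

In both cases at most two intervals remain, on each of which $\sigma_i=\operatorname{sgn}(s_i)$ is constant. There the $i$th term of $W$ vanishes. The set $S$ of the other indices satisfies (7) with matrix $G_{SS}$, bias $\beta_S-G_{SS}^{-1}G_{Si}(\sigma_i-\beta_i)$, and a bound depending only on $G$ and $M$. The induction hypothesis gives (b).

*Statement (a).* The function $E\triangleq\frac12p^\top G^{-1}p+\|s\|_1-\beta^\top s$ may be indefinite, but $|E|\le C\ell^2$. By the symmetry of $G$,

$$\dot E=(\operatorname{sgn}(s)-\sigma)^\top\dot s-\dot\beta^\top s+O(\delta).\tag{10}$$

Define $\Lambda$ by $\Lambda^{1+2\gamma_{m-1}}=T\mu^{\gamma_{m-1}}$. Then $\sqrt\mu\le\Lambda\le T$, and (1) gives $\Lambda^2=\mu^{\gamma_m}T^{2-2\gamma_m}$.

Take $\mathcal I$ closed, and let $t_1,t_2$ be the first and last times in it at which $\ell\le\Lambda$, if such times exist. By (8), $\|s\|\le CT^2$ on $[t_1,t_2]$. Integrating (10) yields

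$$|W([t_1,t_2])|\le C(\Lambda^2+T^3+\delta T).$$

The rest of $\mathcal I$ consists of $O(T/\Lambda)$ intervals of length at most $\Lambda$ on which $\ell\ge\Lambda$. By (b), they contribute at most

$$C\frac T\Lambda\Psi_{m-1}(\Lambda)=C(\Lambda^2+\delta T+T\Lambda^2).$$

Adding the two bounds proves (a). ∎

To state the main upper bound, define recursively for each component

$$\Delta_{\mathcal C}\triangleq\tau+\Big(\varepsilon+\max_{\mathcal C'\text{ parent of }\mathcal C}\Delta_{\mathcal C'}\Big)^{\gamma_{|\mathcal C|}},$$

where an empty maximum is zero.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $R>0$, $k_1,k_2>\frac12$, and $k_4>\chi_1+\chi_2/k_2$. For every sufficiently large $k_3$ there is $C$ such that, for all sufficiently small $\varepsilon,\tau$, every solution of (2)–(5) whose network state satisfies $\|z\|\le R$ on $[-2\tau,0]$ is bounded and obeys*

$$\mathcal E_i\le C\Delta_{\mathcal C}\qquad\text{for every component }\mathcal C\text{ and every }i\in\mathcal C.$$

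*In particular, $\mathcal E_i\le C(\varepsilon^{\gamma_N}+\tau)$ on a connected undirected graph, and $\mathcal E_i\le C(\varepsilon^{2/3}+\tau)^{(2/3)^{D_i-1}}$ on an acyclic graph.*

*Proof.* Boundedness follows from Lemma 2. Assume the bound for the parents of $\mathcal C$. Let $m=|\mathcal C|$, and let $\varepsilon'$ be any small number exceeding $\varepsilon$ and the ultimate errors of the agents in these parents. For large $t$, (6) holds with $\mathcal U=\mathcal C$ and $\delta=O(\tau+\varepsilon')$. Only such times are considered below.

For $i\in\mathcal C$, define

$$s_i(t)\triangleq\sum_{j\in\mathcal C}a_{ij}(r_{1i}-r_{1j})(t-\tau_{ij})+\sum_{j\notin\mathcal C}a_{ij}r_{1i}(t-\tau_{ij}),$$

where the second sum includes $j=0$. The argument of the signum in (5) is $s_i+O(\varepsilon')$. Let $p\triangleq\mathcal H(r_2-k_2r_1-e)$. Since the delays are constant and $z$ is Lipschitz in time, (6) gives

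$$s=\mathcal Hr_1+O(\delta),\qquad\dot s=p+O(\delta),\qquad\dot p=-k_4\mathcal H(\sigma-\beta)+O(\delta).\tag{11}$$

Here $\beta$ is bounded and Lipschitz in time, and $k_4\beta=h_B+O(\|z\|)$. After enlarging $\delta$ by a constant factor, each of the $n$ spatial coordinates of (11) satisfies (7) with $G=k_4H_{\mathcal C}$ and $\mu=C\varepsilon'+\delta^2$. Set $T^2\triangleq\mu^{\gamma_m}+\delta$. By (1),

$$\sqrt\mu\le T\le1,\qquad\Psi_{m-1}(T)\le3T^3,\qquad T^2\le C\big((\varepsilon')^{\gamma_m}+\tau\big).\tag{12}$$

*Lyapunov inequality.* Following [1], [3], introduce the $P$-function $P\triangleq k_4\|s\|_1-h_B^\top s\ge(k_4-\chi_1)\|s\|_1$. Its derivative pairs with

$$\mathcal H(r_2-e)=\dot s+k_2s+O(\delta),$$

so the Lyapunov function is built on $r_2-e$ rather than on $r_2$:

$$V\triangleq\tfrac12(r_2-e)^\top\mathcal H(r_2-e)+\tfrac{k_3}2\big(\|\mathcal He\|^2+\|\mathcal Hr_1\|^2\big)+P.$$

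Then $V\asymp\|z\|^2+\|s\|_1$. Using (6) and $s^\top\sigma\ge\|s\|_1-O(\delta)$ yields

$$\begin{aligned}\dot V\le{}&-k_3\Phi(\mathcal He,\mathcal Hr_1,\mathcal Hr_2)+C_0\|z\|^2-\big(k_2(k_4-\chi_1)-\chi_2\big)\|s\|_1\\&+k_4(\operatorname{sgn}(s)-\sigma)^\top\dot s+O(\delta),\end{aligned}$$

where $C_0$ is independent of $k_3$ and

$$\Phi(x_0,x_1,x_2)\triangleq k_1\|x_0\|^2+k_2\|x_1\|^2+\|x_2\|^2-(x_0+x_1)^\top x_2.$$

The form $\Phi$ is positive definite because $\frac1{4k_1}+\frac1{4k_2}<1$. For large $k_3$ there is therefore $\lambda>0$ with

$$\dot V\le-\lambda V+k_4(\operatorname{sgn}(s)-\sigma)^\top\dot s+CT^2.\tag{13}$$

*Supplied energy.* Fix one spatial coordinate, use $s,p,\sigma,h_B$ for their restrictions to it, and let $\mathcal I=[t_0,t]$. It is claimed that

$$|W(\mathcal I)|\le CT^2(1+|\mathcal I|)+CT\int_{\mathcal I}\|z\|.\tag{14}$$

The function $U\triangleq\frac12p^\top H_{\mathcal C}^{-1}p+k_4\|s\|_1-h_B^\top s$ satisfies $U\asymp\ell^2$ and

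$$\dot U=k_4(\operatorname{sgn}(s)-\sigma)^\top\dot s+O(\ell\|z\|+\ell^2+\delta).\tag{15}$$

Choose $C_1$ such that $U\ge C_1T^2$ implies $\ell\ge T$. If $|\mathcal I|<T$ and $U>C_1T^2$ throughout $\mathcal I$, then Proposition 1(b) and (12) give (14).

Otherwise, consider the connected pieces of $\{U>C_1T^2\}\cap\mathcal I$ that have length at least $T$. By Proposition 1(b) and (12), each contributes at most $CT^2$ times its length.

Their complement is a finite union of intervals. Each of its points lies within time $T$ of a point where $U\le C_1T^2$, so (8) gives $\ell\le CT$ on the complement. Moreover, $U=C_1T^2$ at all endpoints of these intervals other than $t_0$ and $t$. When (15) is integrated over the complement, the boundary terms therefore sum to $O(T^2)$. This proves (14).

*Ultimate bound.* Sum (14) over the coordinates, use $\|z\|\le C\sqrt V$ and Young's inequality, and integrate (13). For some $C_2$,

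$$V(t)-V(t_0)\le-\frac\lambda2\int_{t_0}^tV+C_2T^2(1+t-t_0).$$

Let $a\triangleq4C_2T^2/\lambda$. If $V\ge a$ on $[t_0,t]$, then $V(t)\le V(t_0)+C_2T^2(1-(t-t_0))$. Thus $V$ eventually reaches $[0,a]$, and it never exceeds $a+C_2T^2$ afterwards.

It follows that ultimately $\|r_1\|\le C(\|s\|_1+\delta)\le CT^2$ and $\|\ddot e\|\le C(\|z\|+\delta)\le CT$. The equation $\dot e=r_1-k_1e$ then gives $\mathcal E_i\le CT^2$. Using (12) and letting $\varepsilon'$ decrease to its infimum completes the induction. ∎

## VI. Worst-Case Trajectories

The lower bounds are attained by the simplest admissible plant,

$$f_i=0,\qquad g_i=I_n,\qquad d_i=0,\qquad q_0=0.\tag{16}$$

It suffices to take $n=1$, since the other coordinates can be held at zero. All solutions in Theorems 2 and 3 satisfy $\max\|z\|\to0$ as $\varepsilon,\tau\to0$, so they start in the set covered by Theorem 1.

### A. Periodic Responses

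A function is *$T$-antiperiodic* if $x(t+T)=-x(t)$. Its antiperiodic primitive is $Jx(t)\triangleq\int_0^tx-\frac12\int_0^Tx$, and $\|Jx\|_\infty\le\frac T2\|x\|_\infty$. Let $\mathrm{sq}$ be the antiperiodic function equal to $1$ on $[0,T)$. On this interval,

$$J\,\mathrm{sq}=t-\tfrac T2,\qquad J^2\mathrm{sq}=-\tfrac12t(T-t),\qquad J^3\mathrm{sq}(0)=\tfrac{T^3}{24}.$$

Prescribe bounded antiperiodic functions $\sigma$ and $\omega$, with $|\sigma_i|\le1$. Let $S$ delay the $i$th entry of a signal by $\tau_i=O(T^2)$, and consider

$$\ddot e=-S(K_2\dot e+K_1e+\hat\nu)+\omega,\qquad\dot{\hat\nu}=K_0e+k_4\sigma.$$

For antiperiodic solutions this is equivalent to

$$\big(I+S(K_2J+K_1J^2+K_0J^3)\big)\ddot e=-k_4SJ\sigma+\omega.$$

For small $T$, the Neumann series gives a unique solution, and its $r_1$ depends continuously on the delays. Using $r_1=(J+k_1J^2)\ddot e$ and $(S-I)J^3\sigma=O(T^4)$ yields

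$$\begin{aligned}r_1&=-k_4\big(SJ^2\sigma-(K_2-k_1I)J^3\sigma\big)+O(T^4+T\|\omega\|_\infty),\\\dot r_1&=-k_4J\sigma+O(T^2+\|\omega\|_\infty),\\\dot e&=-k_4J^2\sigma+O(T^3+T\|\omega\|_\infty).\end{aligned}\tag{17}$$

This response solves the closed loop whenever $\sigma$ agrees with the signum in (5). To verify this, the following observation is used. For $a>0$,

$$x(0)=x(T)=0,\quad|\dot x-a(\tfrac T2-t)|\le\tfrac{aT}8\quad\Longrightarrow\quad x>0\text{ on }(0,T).\tag{18}$$

It follows by integrating from the nearer endpoint.

The next lemma steers an oscillator of amplitude $A$ by moving its switching level by only $O(\mu)$. A *leg* is a monotone motion between consecutive instants of rest.

**Lemma 3.** *Given $\alpha>0$ and $\bar\beta\in[0,1)$, there is $C_*$ with the following property. Suppose that $|\beta_0|\le\bar\beta$, $|y^0|,|y^1|\in[A/3,2A]$, $\beta$ is measurable, and*

$$0<\mu\le\frac A{C_*},\qquad|\beta(t)-\beta_0|\le\frac\mu{C_*A},\qquad t_1-t_0\ge\frac{C_*A^{3/2}}\mu.$$

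*Then some $\sigma:[t_0,t_1]\to\{-1,1\}$ steers $\ddot y=-\alpha(\sigma-\beta)$ from rest at $y^0$ to rest at $y^1$ so that:*

*(i) $A/C_*\le|y|+\dot y^2\le C_*A$.*

*(ii) The motion consists of finitely many legs, each with endpoints of opposite signs, and $\sigma=\operatorname{sgn}(y)$ near these endpoints.*

*(iii) On each leg $\sigma$ switches exactly once. The switching occurs at a time at least $\sqrt A/C_*$ from both ends, and at a value $y\in[\mu/2,3\mu/2]$.*

*Proof.* Extend $\beta$ by $\beta_0$ beyond $t_1$, and let $\eta\triangleq\sup|\beta-\beta_0|$. Start a leg at rest with $y-\mu=\varsigma Y$, where $\varsigma=\pm1$ and $Y>0$. Apply $\sigma=\varsigma$ up to a time $\vartheta$, and then $\sigma=-\varsigma$ until the velocity vanishes.

The distance traveled increases continuously and strictly from $0$ to $\infty$ with $\vartheta$. Each endpoint $y-\mu=-\varsigma Y'$ with $Y'>0$ is therefore reached for a unique $\vartheta$. The duration of the leg depends continuously on its starting time and on $Y,Y'$.

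The two accelerations have magnitudes $\alpha(1\mp\varsigma\beta_0+O(\eta))$. Thus the first part covers the fraction $\frac12(1+\varsigma\beta_0)+O(\eta)$ of the distance. Assign the energies $E\triangleq(1-\varsigma\beta_0)Y$ and $E'\triangleq(1+\varsigma\beta_0)Y'$ to the endpoints. Then

$$\varsigma\,(y(\vartheta)-\mu)=\tfrac12(E-E')+O\big(\eta(E+E')\big).\tag{19}$$

Both parts last a time comparable to $\sqrt{E+E'}$. Let the total duration lie between $c_1\sqrt{E+E'}$ and $c_2\sqrt{E+E'}$, where $c_1,c_2$ depend only on $\alpha,\bar\beta$. Set $\kappa\triangleq(4c_2/c_1)^2$.

Choose a number of legs $M$, with the parity dictated by the signs of $y^0,y^1$, such that

$$\tfrac12(t_1-t_0)\le Mc_2\sqrt{10A}\le t_1-t_0.$$

For large $C_*$ this is possible, and $M\ge60\kappa A/\mu$. The prescribed endpoints have energies $E_0,E_M\in[cA,5A]$. Consider two sequences of energies:

- Linear interpolation between $E_0$ and $E_M$ gives a total duration of at most $t_1-t_0$.
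- The sequence $E_l=\min\{5\kappa A,\ E_0+l\mu/2,\ E_M+(M-l)\mu/2\}$ equals $5\kappa A$ at both ends of at least half of the legs. Its duration is at least $\frac M2c_1\sqrt{10\kappa A}\ge t_1-t_0$.

Some convex combination of these sequences has duration exactly $t_1-t_0$. Its energies lie in $[cA,5\kappa A]$ and change by at most $\mu/2$ per leg. For large $C_*$, (19) gives $|y(\vartheta)-\mu|\le\mu/2$, and (ii) and (iii) follow. On each part of a leg, $\dot y^2$ is comparable to the distance from the adjacent endpoint, which gives (i). ∎

### B. Undirected Graphs

**Theorem 2.** *Let the graph be connected, undirected, and pinned, let (16) hold, and let the gains be any positive numbers with $k_3\underline\lambda_H>k_1$. There is $c>0$ such that the following hold for all sufficiently small $\varepsilon,\tau>0$.*

*(a) With no delays, some noise bounded by $\varepsilon$ yields a periodic solution with $\max_t\|\dot e_i\|\ge c\,\varepsilon^{\gamma_N}$ for every $i$.*

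*(b) With no noise, some constant actuation delays in $[0,\tau]$ yield a periodic solution with $\max_t\|\dot e_i\|\ge c\,\tau$ for every $i$.*

*Proof.* For each small $T$, a $T$-antiperiodic solution with $\max|\dot e_i|\asymp T^2$ is constructed. It uses noise of size $O(T^{2/\gamma_N})$ in (a) and delays of size $O(T^2)$ in (b). Taking $T$ to be a small multiple of $\varepsilon^{\gamma_N/2}$ or of $\sqrt\tau$ then proves the theorem.

*(a) A triangular model.* Use Lemma 1, and let $v$ be the last column of $(I-\Gamma)^{-\top}$. Then $v_N=1$, $v_k=\sum_{j>k}\Gamma_{jk}v_j>0$, and $(Hv)_N=\alpha_N=v^\top Hv\ge\underline\lambda_H$. Set $\sigma_N=\mathrm{sq}$ and

$$\beta\triangleq(K_2-k_1I)v\,J\mathrm{sq}=O(T),\qquad\bar s\triangleq-k_4HJ^2(\sigma-\beta),\qquad y\triangleq(I-\Gamma)^{-1}\bar s.$$

With $\tilde\beta\triangleq(I-\Gamma)^\top\beta$, these variables satisfy

$$\ddot y_k=-k_4\alpha_k\Big(\sigma_k-\sum_{j>k}\Gamma_{jk}\sigma_j-\tilde\beta_k\Big),\qquad\bar s_j=y_j-\sum_{k<j}\Gamma_{jk}y_k.\tag{20}$$

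The signal $y_N$ is already determined, and

$$y_N(0)=k_4\alpha_N\big(k_3\alpha_N+(k_1+k_2)b_N-k_1\big)\frac{T^3}{24}>0.$$

*Amplitudes.* Put $\Gamma_{1,0}\triangleq1$ and define

$$A_N\triangleq T^2,\qquad A_{N-1}\triangleq\frac{y_N(0)}{\Gamma_{N,N-1}},\qquad A_{k-1}\triangleq\frac{C_3A_k^{3/2}}{\sqrt{A_{k+1}}}\quad(1\le k<N),$$

where $C_3$ is a large constant. Let $\mu_k\triangleq\Gamma_{k,k-1}A_{k-1}$. Induction gives

$$A_k\asymp T^{4-2^{k+1-N}},\qquad\frac{\mu_k}{A_k}\asymp T^{2^{k-N}},\qquad A_0\asymp T^{2/\gamma_N}.\tag{21}$$

In particular, $T\ll\mu_k/A_k\ll1$ for $k<N$, and $T^4\ll A_0$.

*Switching signals.* The signals $\sigma_{N-1},\dots,\sigma_1$ are constructed in this order, maintaining two properties. The switching times of $\sigma_k,\dots,\sigma_N$ are distinct and at least $c\sqrt{A_k}$ apart. At the switchings of $\sigma_k$ in $[0,T)$, the value of $y_k$ lies in $[\mu_k/2,3\mu_k/2]$. Both properties hold for $k=N$.

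Given $\sigma_{k+1},\dots,\sigma_N$, prescribe $\dot y_k=0$ at each of their switching times $t\in[0,T)$, together with

$$y_k(t)=\begin{cases}\Gamma_{k+1,k}^{-1}\Big(y_{k+1}(t)-\sum_{l=1}^{k-1}\Gamma_{k+1,l}A_l\Big),&\text{if }\sigma_{k+1}\text{ switches at }t,\\[4pt]A_k,&\text{otherwise.}\end{cases}\tag{22}$$

For small $T$ these values lie in $[A_k/3,2A_k]$. At $t=T$, prescribe the negatives of the data at $t=0$.

Between consecutive prescribed times, the bias in (20) is within $O(T)$ of a constant of magnitude at most $\sum_j\Gamma_{jk}<1$. The available time is at least $c\sqrt{A_{k+1}}$, where $c$ does not depend on $C_3$. By (21), Lemma 3 applies with $A=A_k$ and $\mu=\mu_k$ when $C_3$ is large and $T$ is small.

Concatenate the resulting motions and extend them antiperiodically. By Lemma 3(ii), $\sigma_k$ does not switch at the junctions. Lemma 3(iii) gives the two required properties.

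*Signs.* By (22), $\bar s_j=0$ at every switching of $\sigma_j$ for $j\ge2$. Also,

$$\bar s_j=y_j+O(A_{j-1}),\qquad\dot{\bar s}_j=\dot y_j+O(\sqrt{A_{j-1}}).$$

For $2\le j<N$, Lemma 3(i) shows that $|\dot y_j|\ge c\sqrt{A_j}$ at every zero of $\bar s_j$. All zeros on one leg of $y_j$ are therefore crossed in the same direction, so the switching time is the only zero on that leg. Hence $\sigma_j\bar s_j\ge0$. For $j=N\ge2$, the same conclusion follows from (18).

Finally, $\bar s_1=y_1$ satisfies $\sigma_1\bar s_1\ge-CA_0$. This follows from Lemma 3 if $N\ge2$, and from the explicit form of $y_N$ if $N=1$.

*The closed loop.* The last entry of $(I-\Gamma)^\top(\sigma-v\,\mathrm{sq})$ is zero. By (20), its other entries are $\tilde\beta_k-\ddot y_k/(k_4\alpha_k)$. Since $y_k=O(T^3)$ for $k<N$,

$$J^2(\sigma-v\,\mathrm{sq})=O(T^3).\tag{23}$$

Add noise to one velocity measurement of each agent so that $\hat\zeta_i$ changes by $C_4A_0\sigma_i$. This noise has size $O(A_0)$ and enters the linear feedback as a term $\omega=O(T^3)$. By (17) with $S=I$ and by (23), $Hr_1=\bar s+O(T^4)$. For large $C_4$ and small $T$,

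$$\sigma_i(\hat\zeta_i+k_1\hat\eta_i)=\sigma_i(Hr_1)_i+C_4A_0\ge A_0>0.$$

Thus (5) holds. Moreover, $\dot e=-k_4vJ^2\mathrm{sq}+O(T^3)$ and every $v_i$ is positive, which proves (a).

*(b)* Now let $v\in\{-1,1\}^N$ maximize $v^\top Hv$. Reversing one entry cannot increase this form, so $v_i(Hv)_i\ge H_{ii}\ge\underline\lambda_H$. Consequently,

$$\varpi_i\triangleq v_i\big((K_2-k_1I)v\big)_i\ge k_3\underline\lambda_H-k_1>0.$$

Take $\sigma=v\,\mathrm{sq}$, $\omega=0$, $\tau_{ij}=0$, and $\tau_i=\theta_iT^2$ with $\theta_i\in[0,\varpi_i]$. By (17),

$$v_ir_{1i}(0)=k_4T^3\Big(\frac{\varpi_i}{24}-\frac{\theta_i}2+O(T)\Big).$$

The Poincaré–Miranda theorem gives $\theta$ with $r_1(0)=0$, and hence $r_1(T)=0$. On $[0,T]$,

$$v_i(H\dot r_1)_i=k_4v_i(Hv)_i(\tfrac T2-t)+O(T^2).$$

Thus (18) verifies (5), and (17) gives $\max|\dot e_i|\asymp T^2$. ∎

In (a), the noise is a fixed periodic signal and the argument of the signum stays away from zero. If $n=1$ and the linear part of the closed loop is Hurwitz, nearby initial conditions generate the same $\sigma$ and converge to the same periodic solution.

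### C. Acyclic Graphs

**Theorem 3.** *Let the graph be acyclic and satisfy Assumption 1, let (16) hold, and let the gains be any positive numbers with $k_3>k_1$. There is $c>0$ such that, for all sufficiently small $\varepsilon,\tau$, some admissible noise and delays acting only on the agents of depth one yield a periodic solution with*

$$\max_t\|\dot e_i\|\ge c\,(\varepsilon^{2/3}+\tau)^{(2/3)^{D_i-1}}\qquad\text{for every }i.$$

*Proof.* Assume $\varepsilon+\tau>0$, and number the agents by nondecreasing depth. Let $\kappa$ be a large odd integer. Agent $i$ is given a $T_i$-antiperiodic motion, where $T_i$ is an odd multiple of $T_{i-1}$ and $T_i\ge\kappa T_{i-1}$, such that

$$\max|r_{1i}|,\ \max|\dot e_i|\in\Big[\frac{k_4T_i^2}{16},\frac{k_4T_i^2}4\Big],\qquad|\dot r_{1i}|\le k_4T_i.\tag{24}$$

An agent of depth one measures only the target. The proof of Theorem 2 with $N=1$ provides such a motion for every small $T_i$, using either noise $O(T_i^3)$ or a delay $O(T_i^2)$.

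Consider a deeper agent $i$, and let $T'$ be the largest antiperiod among the agents it measures. The argument of its signum is $H_{ii}r_{1i}-x$, where $x\triangleq\sum_{j\ge1}a_{ij}r_{1j}$ is $T'$-antiperiodic. For large $\kappa$, the slowest term dominates this sum. Thus (24) gives $\max|x|\ge cT'^2$ and $|\dot x|\le CT'$. The measured agents enter the linear feedback of agent $i$ as a term $\omega=O(T'^2)$.

Let $T$ be any odd multiple of $T'$ satisfying

$$\kappa T'\le T\le c_0T'^{2/3},\tag{25}$$

and prescribe $\sigma_i(t)=\mathrm{sq}(t-\theta)$. By (17), $|r_{1i}(\theta)|\le CT^3\le Cc_0^3T'^2$ for every $\theta$. Since $x$ takes both values $\pm\max|x|$, for small $c_0$ the intermediate value theorem gives $\theta$ with $H_{ii}r_{1i}(\theta)=x(\theta)$.

On $[\theta,\theta+T]$, the derivative of $H_{ii}r_{1i}-x$ is

$$k_4H_{ii}\big(\tfrac T2-(t-\theta)\big)+O(T^2+T').$$

For large $\kappa$ and small $T$, (18) verifies (5), and (17) gives (24). Hence any odd multiple satisfying (25) can serve as $T_i$.

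Let $\Theta_D\triangleq(\varepsilon^{2/3}+\tau)^{(2/3)^{D-1}/2}$, so that $\Theta_D=\Theta_{D-1}^{2/3}$. Set $T_1=c_1\Theta_1$. For the first agent of depth $D\ge2$, let $T_i$ be the least odd multiple of $T_{i-1}$ that is at least $c_D\Theta_D$. For all other agents let $T_i=\kappa T_{i-1}$. For small $\varepsilon,\tau$, each agent of depth $D$ then has

$$c_D\Theta_D\le T_i\le3\kappa^Nc_D\Theta_D.$$

Choose $c_1$ small enough that the noise or the delays required at depth one are admissible. Every agent of depth $D\ge2$ measures an agent of depth $D-1$, so choosing $c_2,c_3,\dots$ successively small ensures (25). The conclusion follows from (24). ∎

**Corollary 1.** *Let (16) hold and fix positive gains with $k_3>k_1$. There are $c,C>0$ such that, for every sufficiently small $\tau>0$, a directed path with unit weights and*

$$N\le\log_{3/2}\log(1/\tau)+C$$

*agents has a periodic solution with $\max_t\|\dot e_N\|\ge c$. There is no noise, and the only delay is an actuation delay of at most $\tau$ at the first agent.*

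*Proof.* On a path, the constants in (24) and (25) do not depend on $N$. Start with $T_1\asymp\sqrt\tau$, and always choose the largest odd multiple allowed by (25). With $c'\triangleq c_0/3$, this gives $T_{i+1}\ge c'T_i^{2/3}$ as long as $T_i\le T_*$, for a fixed small $T_*\le c'^3/2$. Equivalently,

$$T_{i+1}/c'^3\ge(T_i/c'^3)^{2/3}.$$

Hence $T_i$ exceeds $T_*$ within the stated number of steps, and (24) applies. ∎

## VII. Conclusion

The worst-case ultimate state error of the 1-hop RISE controller, with sufficiently large gains, small bounded noise, and small constant delays, has order $\varepsilon^{\gamma_N}+\tau$ on every connected, pinned, undirected graph. At depth $D$ of a rooted acyclic graph it has order $(\varepsilon^{2/3}+\tau)^{(2/3)^{D-1}}$. Larger fixed gains or additional undirected links can change the constants, but not these exponents.

The lower bounds concern velocity errors. Optimality is not claimed for the position error alone, or for graphs that combine several components with nontrivial undirected ones. Time-varying delays, random noise, and the stability of the periodic solutions in Theorem 2(b) and Theorem 3 are not addressed.
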